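# Quadratic Assignment Problems that are functions of a hidden Linear Assignment Problem with few values

Claude

*Autonomous unpublished manuscript*

**Keywords:** Quadratic Assignment Problem; Linear Assignment Problem; Computational complexity; Randomized algorithms

**Abstract.** Erdoğan and Tansel solved Quadratic Assignment Problems whose objective is a linear assignment objective or, under a sign condition, its square. We consider instances whose objective is an arbitrary function of a linear assignment objective with at most $N$ values, when neither the function nor the linear costs are given. We solve them by a randomized algorithm in time polynomial in $N$ and the input size. The same bound holds whenever the ways of assigning any fixed set of facilities onto any fixed set of locations leave at most $N$ distinct subproblems.

## 1. Introduction

The Quadratic Assignment Problem (QAP) goes back to Koopmans and Beckmann [1]. In the general form of Lawler [2], we are given integer costs $C_{ijkl}$ and wish to

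$$\text{minimize}\quad f(x)=\sum_{i,j,k,l=1}^{n}C_{ijkl}\,x_{ij}x_{kl} \tag{1}$$

over all *assignments*, that is, all $n\times n$ permutation matrices $x$. Rows represent facilities and columns represent locations. We write $\langle C\rangle$ for the binary length of the input. The QAP is strongly NP-hard [3], whereas the Linear Assignment Problem (LAP), with objective $w(x)=\sum w_{ij}x_{ij}$, is solvable in polynomial time.

Erdoğan and Tansel [4] gave two decompositions of $C$ that uncover a LAP inside a QAP. The additive one yields $f=w+\text{constant}$. The multiplicative one yields $f=w^2$, which is easy to minimize if $w$ does not change sign. In both cases $w$ has to be extracted from $C$, and

$$f(x)=\varphi(w(x))\quad\text{for every assignment }x \tag{2}$$

for a particular function $\varphi$. We ask whether (2) is enough by itself. *Can a QAP be solved because its objective is some function of some LAP objective, when we are told neither?*

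Some restriction is needed. A LAP with very large costs distinguishes all assignments, so every QAP satisfies (2). We therefore bound the number $N$ of values that $w$ takes on assignments. Even for small $N$, the function $\varphi$ can be irregular. For example, any function of the locations $j,l$ of two fixed facilities is a QAP objective, and it is a function of the LAP objective $nj+l$.

We give a randomized algorithm that reads only $C$ and solves every such instance in time polynomial in $\langle C\rangle$ and $N$ (Corollary 1). Its running time is in fact polynomial in $\langle C\rangle$ and the *width* of $f$, which counts distinct subproblems and is at most $N$ (Theorem 2). The algorithm rests on a partial converse to the constructions of [4]. Whatever $\varphi$ is, $f$ is the sum of a linear term, $O(\log N)$ products of linear terms, and a term that depends only on how $O(\log N)$ facilities and locations are assigned (Theorem 1).

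The additive case has been studied thoroughly since [4]. Kabadi and Punnen [5] recognize in $O(n^4)$ time all instances whose objective equals a LAP objective, and further results on these instances appear in [6–8]. For general $\varphi$, the closest result is due to Berstein and Onn [9]. They optimize an arbitrary function of a fixed number of integer LAP objectives by a randomized algorithm that is polynomial in $n$ and the largest cost. Their algorithm needs the linear costs as input. Hunkenschröder et al. [10] allow unknown linear costs, but they work over the 0–1 cube, with special convex functions and a gradient oracle. We know of no earlier algorithm for the QAP under (2) with $w$ and $\varphi$ both unknown. Our proof borrows the determinant method of [9,11] and the color coding of Alon et al. [12].

## 2. Instances with few subproblems

We define the width, derive the decomposition, and then turn it into an algorithm. Logarithms are to base 2.

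### 2.1. Width, folds and pivots

A *line* is a row or a column. A *block* $Q$ is formed by a set of rows and an equally large set of columns. The remaining lines form the block $\bar Q$. An *assignment of $Q$* is an $n\times n$ 0–1 matrix with a single 1 in each line of $Q$ and zeros in all other lines. We identify such a matrix with its set of cells. The empty block has the single assignment $0$.

Let $\psi$ be a function on assignments. The *subproblem* left by an assignment $y$ of $Q$ is the function $z\mapsto\psi(y+z)$ on the assignments of $\bar Q$. Define the *width* $\mu(\psi)$ as the maximum, over all blocks $Q$, of the number of distinct subproblems left by the assignments of $Q$. This is analogous to the width of an ordered decision diagram [13]. Taking $Q$ to be the whole matrix shows that $\psi$ has at most $\mu(\psi)$ values. We write $\mu=\mu(f)$.

Suppose that (2) holds for a linear map $w$, possibly vector valued, with at most $N$ values on assignments. The subproblem left by $y$ is determined by $w(y)$. Adding a fixed assignment of $\bar Q$ shows that $w(y)$ takes at most $N$ values. Hence

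$$\mu\le N. \tag{3}$$

Dynamic programming over sets of occupied locations solves the QAP with at most $2^n\mu$ states. Our task is to remove the factor $2^n$.

A matrix *avoids* a set of lines if it is zero on them. Two matrices are *disjoint* if no line contains nonzero entries of both. A matrix is *balanced* if all its line sums are zero. With $E_{ij}$ denoting a unit matrix, a *swap* is a matrix

$$s=s^+-s^-,\qquad s^+=E_{ij}+E_{kl},\quad s^-=E_{il}+E_{kj},\qquad i\ne k,\ j\ne l. \tag{4}$$

The balanced matrices that avoid a given set of lines are spanned by the swaps that avoid it.

For a polynomial $\psi$ of degree at most two without constant term, put

$$\beta_\psi(x,y)=\psi(x+y)-\psi(x)-\psi(y).$$

This is a symmetric bilinear form on all real $n\times n$ matrices. We write $\beta=\beta_f$.

**Lemma 1.** *Let $\psi$ be such a polynomial, let $y,y'$ be assignments of $Q$, and let $z_0$ be an assignment of $\bar Q$. Then $y$ and $y'$ leave the same subproblem if and only if $\psi(y+z_0)=\psi(y'+z_0)$ and $\beta_\psi(y,t)=\beta_\psi(y',t)$ for all swaps $t$ in $\bar Q$. In particular, the vector $(\beta(y,t))_t$, indexed by these swaps, takes at most $\mu$ values.*

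**Proof.** We have

$$\psi(y+z)-\psi(y'+z)=\psi(y)-\psi(y')+\beta_\psi(y-y',z).$$

Every swap in $\bar Q$ is a difference of two assignments of $\bar Q$, and every such difference is a combination of swaps in $\bar Q$. The claim follows. □

The next construction extends a LAP objective from a block to the whole matrix without creating too many values. Let $U$ be the set of lines of a block. Match $U$ bijectively to a set $U'$ of lines outside $U$, rows to rows and columns to columns. The *fold* of $U$ onto $U'$ is the linear map $F$ with $FE_{ij}=E_{i'j'}$, where lines in $U$ are replaced by their partners and all other lines are kept. It has three immediate properties:

- $Fx$ avoids $U$, and $Fx=x$ if $x$ avoids $U$.
- If $x$ is balanced, so is $Fx$.
- If $x$ avoids a line outside $U'$, so does $Fx$.

**Lemma 2.** *Let $Q$ be the block formed by the lines outside $U$. If a linear map $u$ takes at most $N$ values on the assignments of $Q$, then $u(Fx)$ takes at most $N^2$ values on all assignments $x$.*

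**Proof.** Fix an assignment $z$ of the block formed by the lines outside $U\cup U'$. The nonnegative integer matrix $Fx+z$ is supported on $Q$ and has sum 2 in every line of $Q$. By König's theorem it equals $y+y'$ for two assignments of $Q$. Thus $u(Fx)=u(y)+u(y')-u(z)$. □

We next find a few swaps, called *pivots*, that represent the interactions of most other swaps.

**Lemma 3.** *Given a set $U$ of lines, we can find in polynomial time swaps $s_1,\dots,s_r,t_1,\dots,t_r$ with $r\le\log\mu$, and a linear map $P$, with the following properties.*

*(a) The swaps $s_h$ avoid $U$, are pairwise disjoint, and are disjoint from all of $t_1,\dots,t_r$.*

*(b) $Px$ is a combination of the $s_h$ whose coefficients are linear functions of $\beta(x,t_1),\dots,\beta(x,t_r)$.*

*(c) Let $s$ be a swap that avoids $U$ and is disjoint from all $2r$ pivots. Let $t$ be balanced and disjoint from $s,s_1,\dots,s_r$. Then $\beta(s,t)=\beta(Ps,t)$.*

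**Proof.** Start with $r=0$. Append pairs of swaps for as long as this is possible while (a) holds and the matrix $G=[\beta(s_h,t_{h'})]$ is nonsingular. There are at most $n/2$ steps and $O(n^8)$ candidates per step. Let $Px$ be the unique combination of the $s_h$ that satisfies $\beta(Px,t_h)=\beta(x,t_h)$ for all $h$. This gives (b).

The $2^r$ matrices $\sum_h s_h^{\pm}$ are assignments of one block, and all the $t_h$ lie in the complementary block. Since $G$ is nonsingular, these assignments $y$ have distinct vectors $(\beta(y,t_h))_h$. Lemma 1 gives $2^r\le\mu$.

By linearity it suffices to prove (c) when $t$ is a swap. Appending $(s,t)$ would preserve (a), and the enlarged matrix would have determinant $\det G\cdot\beta(s-Ps,t)$. This is zero because the procedure has stopped. □

### 2.2. Decomposition

Suppose that some lines are declared *special* and the rest *ordinary*. A cell or a swap is ordinary if all its lines are. The *special part* of an assignment is the set of its cells that lie in at least one special line.

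**Theorem 1.** *In deterministic time polynomial in $\langle C\rangle$, we can choose $m$ special rows and $m$ special columns, and compute rational linear functions $\ell,u_1,\dots,u_r,v_1,\dots,v_r$, such that the polynomial $g$ defined by*

$$f=\ell+\sum_{h=1}^{r}u_hv_h+g \tag{5}$$

*depends, on assignments, only on the special part. Moreover:*

*(i) $r\le3\log\mu$ and $m\le96\log\mu+3$, and either $m=n$ or $n\ge4m$;*

*(ii) the vector $\omega=(\ell,u_1,\dots,u_r,v_1,\dots,v_r)$ takes at most $\mu^{50}$ values on assignments;*

*(iii) $\mu(g)\le\mu^{51}$.*

**Proof.** Apply Lemma 3 three times. Let $P_a$ be the map obtained in run $a$, and let $U_a$ be the set of lines of the swaps $s_h$ of that run. The sets to be avoided in the three runs are $\emptyset$, $U_1$ and $U_1\cup U_2$. Number all the pivot pairs $1,\dots,r$, so that $r\le3\log\mu$.

If $n\le32r+3$, declare every line special and take $\omega=0$ and $g=f$. All claims then hold. Assume from now on that $n\ge32r+4$.

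Choose a set $V$ of $4r$ rows and $4r$ columns containing the lines of all pivots. The disjoint sets $U_1,U_2,U_3$ make up half of the rows and half of the columns of $V$. We can therefore fold them onto pairwise disjoint subsets of the other half. Call these folds $F_1,F_2,F_3$. Let $H$ be a fold of $V$ onto a set $V'$. Declare the lines of $V\cup V'$ special. Then $m=8r$ and $n\ge4m+4$, so (i) holds.

*The products.* The folds $F_a$ commute. A cell has only two lines, so each $E_{ij}$ is fixed by at least one $F_a$. Hence $(1-F_1)(1-F_2)(1-F_3)=0$. For nonempty $J\subseteq\{1,2,3\}$, put

$$F_J=\prod_{a\in J}F_a,\qquad P_J=P_{\min J},\qquad \varepsilon_J=(-1)^{|J|+1}.$$

Then $F_J$ is a fold of $\bigcup_{a\in J}U_a$, and $\sum_J\varepsilon_JF_J$ is the identity. Define

$$\gamma(x,y)=\sum_J\varepsilon_J\,\beta(P_Jx,F_Jy).$$

We claim that

$$\gamma(s,t)=\beta(s,t)\quad\text{if $s,t$ are balanced and disjoint, and $s$ avoids $V$.} \tag{6}$$

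By linearity we may assume that $s$ is a swap. The matrix $F_Jt$ is balanced and avoids $U_{\min J}$. It is also disjoint from $s$, because $F_J$ folds onto lines of $V$. Lemma 3(c) gives $\beta(P_Js,F_Jt)=\beta(s,F_Jt)$, and summing with the signs $\varepsilon_J$ proves (6).

Now set $q(x)=\gamma(Hx,x)-\tfrac12\gamma(Hx,Hx)$. Let $s$ be an ordinary swap, and let $t$ be balanced and disjoint from $s$. Then $Hs=s$, while $Ht$ is balanced, avoids $V$, and is disjoint from $s$. Applying (6) to each term gives

$$\beta_q(s,t)=\gamma(s,t)+\gamma(Ht,s)-\tfrac12\gamma(s,Ht)-\tfrac12\gamma(Ht,s)=\beta(s,t). \tag{7}$$

For a pivot $s_h$ of run $a$, let $u_h(x)$ be its coefficient in $P_aHx$, and let

$$v_h(x)=\sum_{J:\,\min J=a}\varepsilon_J\,\beta\bigl(s_h,\;F_Jx-\tfrac12Hx\bigr).$$

Since $F_JH=H$, we have $q=\sum_hu_hv_h$.

All the numbers $u_h(x)$ and $v_h(x)$ are determined by eight vectors. One lists $\beta(Hx,s_h)$ and $\beta(Hx,t_h)$ for all $h$. The other seven, one for each $J$, list $\beta(F_Jx,s_h)$ for the $s_h$ of run $\min J$. In each case the pivots involved lie in the block whose lines are folded. By Lemmas 1 and 2, each of the eight vectors takes at most $\mu^2$ values. Thus $(u_1,\dots,u_r,v_1,\dots,v_r)$ takes at most $\mu^{16}$ values.

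*The linear term.* This step is a local version of the linearization problem of [5]. Put $f'=f-q$. For an ordinary swap $s$ as in (4), define

$$d(i,k;j,l)=f'(s^++z)-f'(s^-+z),$$

where $z$ is an assignment of the remaining lines. By (7), this number does not depend on $z$. It changes sign if $i,k$ are exchanged, and also if $j,l$ are exchanged. Set $d=0$ when $i=k$ or $j=l$.

Fix three distinct ordinary columns $j_1,j_2,j_3$. For distinct ordinary rows $i,k$, put

$$A(i,k)=d(i,k;j_1,j_2)+d(i,k;j_2,j_3)+d(i,k;j_3,j_1).$$

Take a third ordinary row $k'$, and fix an assignment of the block complementary to $\{i,k,k'\}\times\{j_1,j_2,j_3\}$. Then $A(i,k)$ is the alternating sum of $f'$ over the six completions. This sum is invariant under a cyclic shift of the three rows, so $A(i,k)=A(k,k')$. There is also a fourth ordinary row $k''$, and therefore

$$A(i,k)=A(k,k')=A(k',k'')=A(k'',k)=A(k,i)=-A(i,k).$$

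Hence $A=0$. The same argument applies with rows and columns interchanged. For a fixed ordinary cell $(i_0,j_0)$, we obtain

$$d(i,k;j,l)=d(i,k;j,j_0)-d(i,k;l,j_0),\qquad d(i,k;j,l)=d(i,i_0;j,l)-d(k,i_0;j,l).$$

Define a linear function on the ordinary block by $\ell_0(E_{ij})=d(i,i_0;j,j_0)$. The last two identities give $\ell_0(s)=d(i,k;j,l)$ for every ordinary swap.

Let $H'$ be a fold of the special lines onto ordinary lines. Put $\ell(x)=\ell_0(H'x)$ and $g=f'-\ell$. Then $g$ is unchanged when an ordinary swap turns one assignment into another. Two assignments with the same special part are connected by such swaps, so $g$ depends only on the special part.

*The counts.* Fix an assignment $y$ of the special block, and let $z$ range over the assignments of the ordinary block. Since $g(y+z)$ is constant,

$$\ell_0(z)=f(y+z)-q(y+z)+\text{constant}.$$

Thus $\ell_0(z)$ takes at most $\mu^{17}$ values. By Lemma 2, $\ell$ takes at most $\mu^{34}$ values, which proves (ii). By (5), the subproblem of $g$ left by an assignment $y$ of any block is determined by $\omega(y)$ and the subproblem of $f$ left by $y$. This proves (iii).

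Finally, apart from the searches in Lemma 3, the construction uses a fixed number of inversions and products of rational matrices of polynomial size. □

The identity $4uv=(u+v)^2-(u-v)^2$ shows that the first two terms of (5) are a linear combination of additively and multiplicatively decomposable objectives in the sense of [4].

### 2.3. The special lines

Enumerating the special parts could take $n^{\Theta(\log\mu)}$ time. We avoid this by combining a dynamic program for $g$ with a determinant for the ordinary lines.

Number the special rows and the special columns $1,\dots,m$. A *coloring* gives each ordinary line one of $2m+1$ colors, so that every color has as many rows as columns. An assignment is *colorful* if the ordinary lines met by its special part have distinct colors.

To draw a random coloring, pair the ordinary rows with the ordinary columns by a uniformly random bijection, and color the pairs uniformly and independently. Every assignment $x$ then satisfies

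$$\Pr(x\text{ is colorful})\ge15^{-m}. \tag{8}$$

This is trivial if $m=n$. Otherwise there are at least $3m$ ordinary rows, and the special part of $x$ meets at most $m$ ordinary rows and $m$ ordinary columns. Reveal the partners of these rows one at a time. Each partner lies outside those columns with conditional probability at least $1/2$. If all of them do, the lines in question belong to distinct pairs. These pairs receive distinct colors with probability at least $(2m+1)!/(2m+1)^{2m+1}\ge e^{-2m}$. Since $2e^2<15$, (8) follows.

For a coloring, a number $c$ and an $n\times n$ matrix $Y$, define

$$D_c(Y)=\sum_{\substack{x\text{ colorful}\\ g(x)=c}}\operatorname{sgn}(x)\prod_{(i,j)\in x}Y_{ij}. \tag{9}$$

**Lemma 4.** *Given a coloring and an integer $M$, we can in time polynomial in $\langle C\rangle$, $2^m$ and $M$ either establish that $\mu(g)>M$, or list the values $c$ of $g$ on colorful assignments. In the second case, for any rational $Y$, all the numbers $D_c(Y)$ can be computed in time polynomial in the same quantities and the length of $Y$.*

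**Proof.** A *move* for a special row $a$ and a special column $b$ is either the single cell $(a,b)$, or a pair of cells $(a,j),(i,b)$ with $i,j>m$. A move of the second kind uses the colors of row $i$ and column $j$. A *sequence* of length $a$ consists of moves for rows $1,\dots,a$ in this order, with distinct special columns and with no color used twice, even within one move. Its *type* is $(K,\Gamma)$, where $K$ is its set of special columns and $\Gamma$ is its set of colors.

Let $Q(K,\Gamma)$ be the block formed by rows $1,\dots,|K|$, the columns in $K$, and all ordinary lines with colors in $\Gamma$. The cells of a sequence of this type lie in distinct lines of the block and cover its special lines. They therefore extend, by ordinary cells, to an assignment $y$ of the block. The subproblem of $g$ left by $y$ does not depend on the extension. We call the type, together with this subproblem, the *state* of the sequence.

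Two sequences with the same state admit the same next moves. A given move takes both to the same new state, since their assignments $y$ can be extended by one common assignment of the newly added lines. Hence the states form a layered network, with arcs labeled by moves, whose paths from the initial state are exactly the sequences. The cells of a sequence of length $m$ form the special part of a colorful assignment, and every such special part arises. The subproblem of such a sequence is a constant, namely the corresponding value of $g$.

Build the network layer by layer. Store one assignment $y$ per state, and compare states by Lemma 1. If some type acquires more than $M$ states, then $\mu(g)>M$ and we stop. Otherwise the network has at most $2^{3m+1}M$ nodes, and its last layer gives the values $c$.

Let $Y_0$ be the ordinary block of $Y$, and suppose first that it is nonsingular. An empty matrix has determinant 1. The Schur complement formula gives

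$$\det Y=\det Y_0\sum_{\pi\in S_m}\operatorname{sgn}(\pi)\prod_{a=1}^{m}\Bigl(Y_{a\pi(a)}-\sum_{i,j>m}Y_{aj}(Y_0^{-1})_{ji}Y_{i\pi(a)}\Bigr). \tag{10}$$

Give an arc the weight $Y_{ab}$ or $-Y_{aj}(Y_0^{-1})_{ji}Y_{ib}$, according to its move. Multiply this by $-1$ for each previously used special column larger than $b$. The weight of a path is the product of its arc weights.

Regard the entries of $Y$ outside $Y_0$ as indeterminates. Let $\sigma$ be the special part of a colorful assignment, and collect the terms with monomial $\prod_{(i,j)\in\sigma}Y_{ij}$ on both sides of (10). On the left we obtain the terms of all assignments with special part $\sigma$. On the right, a choice of moves with this monomial uses each cell of $\sigma$ exactly once. It thus repeats no color and is a sequence. So the right side gives $\det Y_0$ times the total weight of the sequences whose cells form $\sigma$.

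Summing over $\sigma$, we find that $D_c(Y)$ equals $\det Y_0$ times the total weight of the paths that end in a last-layer state of value $c$. One pass through the network computes these totals, using numbers of polynomial length.

If $Y_0$ is singular, interpolate the polynomial $\eta\mapsto D_c(Y+\eta I)$. Its degree is at most $n$, and $Y_0+\eta I$ is nonsingular for at least $n+1$ of the integers $0,\dots,2n$. □

### 2.4. The algorithm

**Theorem 2.** *There is a randomized algorithm, with $C$ as its only input, that always stops in time polynomial in $\langle C\rangle$ and $\mu(f)$. With probability at least $0.9$, it returns a list of assignments on which every value of $f$ is attained. In particular, the best assignment in the list is then optimal.*

We state the algorithm and then prove the theorem. The linear costs found in Theorem 1 may be large even though they produce few values, so we use the standard device of reducing them modulo a random prime.

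**Algorithm 1.**

*Step 1.* Compute the decomposition of Theorem 1. Clear denominators in $\omega$ and combine its coordinates as digits in a sufficiently large base. This gives an integer LAP objective $W$ of polynomial length such that, on assignments, $W(x)=W(x')$ if and only if $\omega(x)=\omega(x')$. Choose an integer $L$, polynomial in $\langle C\rangle$, with $|W(x)|<2^{L-1}$ for all assignments. Set $\kappa=0$.

*Step 2.* Set $M=2^\kappa$. Perform $2\cdot15^m(n^2+\kappa+3)$ independent rounds of Steps 3–5. If a round rejects, increase $\kappa$ by one and restart Step 2. If none rejects, return the recorded assignments.

*Step 3.* Choose $p$ uniformly among the first $4L(M+1)^2$ primes. Let $\widetilde W_{ij}\in\{0,\dots,p-1\}$ be the residue of $W_{ij}$. Choose the numbers $\xi_{ij}$ uniformly and independently from $\{1,\dots,4n(M+1)\}$, and put

$$Y_{ij}(\theta)=\xi_{ij}\,\theta^{\widetilde W_{ij}}.$$

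Reject if the exponents that occur in $\det Y(\theta)$ lie in more than $M$ residue classes modulo $p$.

*Step 4.* Draw a random coloring and apply Lemma 4. Reject if it establishes $\mu(g)>M$. Otherwise compute all the polynomials $D_c(Y(\theta))$ by interpolation in $\theta$.

*Step 5.* For each nonzero coefficient of each of these polynomials, proceed as follows, starting from the original matrix $\xi$. In each row in turn, replace all entries but one by zero, choosing that entry so that the coefficient remains nonzero. Record the $n$ cells that remain.

**Proof of Theorem 2.** By (9), the coefficient of $\theta^\tau$ in $D_c(Y(\theta))$ is

$$\sum_{\substack{x\text{ colorful}\\ g(x)=c,\ \widetilde W(x)=\tau}}\operatorname{sgn}(x)\prod_{(i,j)\in x}\xi_{ij}. \tag{11}$$

This is a homogeneous linear function of each row of $\xi$. So the choice required in Step 5 always exists, and it can be found by Lemma 4. At the end, (11) is still nonzero. The remaining cells therefore form an assignment $x$ with $g(x)=c$ and $\widetilde W(x)=\tau$.

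A round can reject only if $W$ has more than $M$ values or $\mu(g)>M$. By Theorem 1, the algorithm stops with $M<2\mu^{51}$. The quantity $15^m$ is polynomial in $\mu$. The polynomials in $\theta$ have degree less than $np$, and $p$ is polynomial in $L$ and $M$. This proves the time bound.

Fix an assignment $x^*$. We claim that each round, with probability at least $15^{-m}/2$, either rejects or records an assignment of value $f(x^*)$. We use two facts.

- Any fixed set of at most $M+1$ values of $W$ remains distinct modulo $p$ with probability at least $3/4$. Indeed, each nonzero difference of two values has fewer than $L$ prime divisors.
- Any fixed set of at most $M+1$ nonzero polynomials of degree $n$ in $\xi$ evaluates to nonzero numbers with probability at least $3/4$. Indeed, by the Schwartz–Zippel lemma [14], each vanishes with probability at most $n/(4n(M+1))$.

Suppose first that $W$ has more than $M$ values. Fix $M+1$ assignments with distinct values. For each such $x$, the coefficient of $\theta^{\widetilde W(x)}$ in $\det Y(\theta)$ is a nonzero polynomial in $\xi$. By the two facts, Step 3 rejects with probability at least $1/2$.

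Suppose next that $W$ has at most $M$ values. By (8), $x^*$ is colorful with probability at least $15^{-m}$. Given this, with probability at least $1/2$ the values of $W$ are distinct modulo $p$ and (11) is nonzero for $c=g(x^*)$ and $\tau=\widetilde W(x^*)$. Unless the round rejects, it then records an assignment $x$ with

$$g(x)=g(x^*)\qquad\text{and}\qquad W(x)\equiv W(x^*)\pmod p.$$

Hence $\omega(x)=\omega(x^*)$, and (5) gives $f(x)=f(x^*)$. This proves the claim.

It follows that the probability of stopping at a given $\kappa$ without having recorded the value $f(x^*)$ is at most $e^{-(n^2+\kappa+3)}$. There are at most $n!\le e^{n^2}$ values. The total probability of failure is therefore at most $\sum_{\kappa\ge0}e^{-\kappa-3}<0.1$. □

Together with (3), Theorem 2 answers the question of the introduction.

**Corollary 1.** *Suppose that $f(x)=\varphi(w^1(x),\dots,w^d(x))$ on all assignments, where $\varphi$ is arbitrary and the real LAP objectives $w^1,\dots,w^d$ jointly take at most $N$ values. Given only $C$, Algorithm 1 finds an optimal assignment with probability at least $0.9$, in time polynomial in $\langle C\rangle$ and $N$. If the hidden costs are integers of absolute value at most $\Delta$, we may take $N=(2n\Delta+1)^d$.*

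The hypothesis need not be verified in advance. For any chosen $N$, we can run Algorithm 1 for the time that it is allowed on instances of width $N$. If it has not stopped, then certainly $\mu>N$, and no representation (2) with at most $N$ values exists. On every instance, the probability that it stops and misses the optimum is below $0.1$.

### 2.5. Limits of the results

*The term $g$ cannot be dropped from Theorem 1.* Let $n=2\nu+2$ and $f(x)=\sum_{j=1}^{\nu}x_{1j}x_{2,\nu+j}$. This objective depends only on the locations of two facilities, so $\mu\le n^2$. For $1\le j,l\le\nu$, the swaps

$$s_j=E_{1j}+E_{3,n-1}-E_{1,n-1}-E_{3j},\qquad t_l=E_{2,\nu+l}+E_{4n}-E_{2n}-E_{4,\nu+l}$$

are disjoint, and $[\beta(s_j,t_l)]$ is the identity matrix. For disjoint swaps, $\beta(s,t)$ is an alternating sum of four objective values. It is thus the same for all quadratic polynomials that agree with $f$ on assignments. A linear function plus $r$ products has a bilinear form of rank at most $2r$. So without $g$ we would need $r\ge(n-2)/4$. In particular, polynomial width does not imply that $C$ is equivalent to a cost matrix of low rank.

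*The dependence on the width is polynomial at best.* Given a graph on vertices $1,\dots,\nu$, take $n=2\nu$ and

$$f(x)=-\sum_{a=1}^{\nu}x_{aa}^2+\sum_{\{a,b\}\text{ an edge}}x_{aa}x_{bb}.$$

Every 0–1 pattern of $x_{11},\dots,x_{\nu\nu}$ occurs, so the minimum is the negative of the independence number. The objective is a function of $\sum_{a\le\nu}2^ax_{aa}$, so $\mu\le2^\nu$. A running time of $\langle C\rangle^{O(1)}\mu^{o(1)}$ would solve the independent set problem in time $2^{o(\nu)}$. By [15], this would contradict the randomized Exponential Time Hypothesis.

*A deterministic version would solve exact matching.* Given a bipartite graph with $n$ vertices on each side and with red and blue edges, this problem asks for a perfect matching with exactly $\tau$ red edges, where $0\le\tau\le n$. Give weight 1 to red edges, 0 to blue edges and $n+1$ to nonedges, and put $v_{ij}=nw_{ij}-\tau$. The costs $C_{ijkl}=v_{ij}v_{kl}$ are multiplicatively decomposable and have width at most $n^2+n+1$. The optimum is zero exactly when the required matching exists. Exact matching has long had a randomized polynomial time algorithm [11], and a deterministic one for bipartite graphs has been announced by Du [16]. We do not use that result, and we do not know whether it helps to derandomize Algorithm 1.

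## 3. Conclusion

A QAP whose objective is any function of a LAP objective with polynomially many values can be solved in randomized polynomial time from its quadratic costs alone. The same holds for every QAP of polynomial width. We have not tried to reduce the exponents, which are large. The result complements the two classes of [4], whose algorithms are deterministic and also apply when the LAP has exponentially many values.

Our algorithm does not reconstruct the hidden LAP. By Theorem 1, an objective of width $\mu\ge2$ is a function of $\omega$ and the special part, which together form a linear map with $n^{O(\log\mu)}$ values. We leave open whether a linear map with $(n\mu)^{O(1)}$ values always suffices.
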